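\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bx}[1]{\mathbf{x}^{(#1)}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1 \big\rangle_i}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{On the shifted consensus of three-body averaging dynamics\\ on hypergraphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents of a network average their opinions in groups, with weights that depend on the disagreement within each group, the mean opinion need not be conserved.
For dynamics of this kind on 3-uniform hypergraphs with random initial states, the main theorem of Cruciani, Giacomelli, and Lee identifies the limit as an explicit multiple of the initial average and bounds the time needed to approach it.
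We give a short, self-contained proof of their theorem.
It rests on one observation: near consensus, the error made by linearizing an update is bounded by a difference of squares, and these differences telescope.
The total error is therefore quadratic in the distance from consensus, uniformly in time and in the hypergraph.
This replaces the perturbation series of the original argument, and shows that the mixing condition used to sum that series can be dropped.
\end{abstract}

\section{Introduction}

Repeated averaging is a basic model of how agreement emerges in a network.
In the process of DeGroot~\cite{DeG74}, every vertex of a graph replaces its opinion by the mean opinion of its neighbors.
On an undirected graph this rule conserves the degree-weighted average, which is thus the only possible consensus value.

Group interactions can break this conservation law.
Neuh\"auser, Mellor, and Lambiotte~\cite{NML20} introduced a continuous-time model on hypergraphs in which the influence of a pair on a third vertex depends on how much the pair disagrees.
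They observed a drift of the average, and proposed to approximate the final value by a single Euler step.
We refer to~\cite{SNL21} for larger groups and to~\cite{Vaz26} for a recent review.

Cruciani, Giacomelli, and Lee~\cite{CGL23} studied the discrete-time dynamics
\begin{equation}\label{eq:dynamics}
    x_i^{(t+1)}
    = \frac{\sum_{\{j,k\}\in N_i} s\big(\lambda|x_j^{(t)}-x_k^{(t)}|\big)\,\big(x_j^{(t)}+x_k^{(t)}\big)/2}
           {\sum_{\{j,k\}\in N_i} s\big(\lambda|x_j^{(t)}-x_k^{(t)}|\big)},
\end{equation}
where $N_i$ consists of the pairs that form a hyperedge with $i$, and the initial states are independent random signs.
Their main result~\cite[Theorem~4.11]{CGL23} says that, under conditions on the hypergraph, all states approach the initial average multiplied by an explicit factor.
They compute the first update exactly and compare the later ones with the linear dynamics.
The comparison is the main difficulty, since it has to hold for unboundedly many steps.
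It is carried out by a Taylor expansion of the update, an expansion of its iterates into compositions of linear and nonlinear operators, and an order-by-order estimate of the resulting series by means of the spectral gap.
We know of no other proof of the theorem.

\paragraph{Our contribution}
We prove the whole theorem, including the case of unbiased initial states and the bound on the convergence time (Theorem~\ref{thm:main}).
From~\cite{CGL23} we keep the exact formula for the first update, the splitting into a leading term and two residual terms, and the use of a normal approximation in the unbiased case.
None of the results of that paper is used without proof.

The simplification is in the comparison.
Let $F$ be the update map and let $P$ be the stochastic matrix that describes it when $\lambda=0$.
For small vectors $\by$ we show that, entry by entry,
\begin{equation}\label{eq:key}
    |P\by-F(\by)| \le 4L\,\big(P(\by^2)-F(\by)^2\big),
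\end{equation}
where $L$ depends only on $s$ and $\lambda$.
Along a trajectory the right-hand side telescopes, which gives $\|F^t(\by)-P^t\by\|_\infty\le 4L\|\by\|_\infty^2$ for every $t$.
The argument takes half a page and involves neither an expansion nor the spectrum of $P$.
All the concentration we need then follows from the bounded differences inequality.

The shorter proof also gives more.
The condition in~\cite{CGL23} that ties the mixing time to the density of the hypergraph is no longer needed, the mixing parameter disappears from the error bound, and $s$ need not be analytic.

\subsection{Link to equations with quadratic growth}

Absorbing a quadratic nonlinearity into a convex function of the solution is a classical device, going back to the Cole--Hopf transformation.
For backward stochastic differential equations, Kobylanski~\cite{Kob00} uses exponentials for this purpose, and Tevzadze~\cite[Proposition~1]{Tev08} treats small data by applying It\^o's formula to the square of the solution.
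Inequality~\eqref{eq:key} is a discrete counterpart of the latter computation.
We borrow the idea from this literature, but need none of its results.

\subsection{Structure of the paper}

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:linear} contains the standard estimate for linear averaging.
The main theorem is stated and proved in Section~\ref{sec:main}.
Its proof uses one deterministic and one probabilistic proposition, established in Sections~\ref{sec:nonlinear} and~\ref{sec:random}.
Section~\ref{sec:example}, which is not needed for the proof, gives an example covered only by the weaker assumptions.

\section{Notation and definitions}\label{sec:notation}

\paragraph{Hypergraph and motif graph}
Throughout, $\Gamma=(V,H)$ is a simple 3-uniform hypergraph on $V=\{1,\dots,n\}$ without isolated vertices, and $N_i:=\{\{j,k\}:\{i,j,k\}\in H\}$.
For $i\ne j$, let $W_{ij}$ count the hyperedges containing both $i$ and $j$, and let $W_{ii}:=0$.
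These are the edge weights of the \emph{motif graph}.
Its degrees, transition matrix, and stationary distribution are
\[
    D_{ii}:=\sum_{j}W_{ij}=2|N_i|,
    \qquad P_{ij}:=\frac{W_{ij}}{D_{ii}},
    \qquad \pi_i:=\frac{D_{ii}}{\sum_j D_{jj}}.
\]
We write $\pi(\by):=\sum_i\pi_iy_i$.
Since $W$ is symmetric, $P$ is self-adjoint on $\ell^2(\pi)$ and $\pi(P\by)=\pi(\by)$.
If $1=\lambda_1(P)\ge\dots\ge\lambda_n(P)$ are its eigenvalues, we set $\nu:=\max_{i\ge2}|\lambda_i(P)|$.

\paragraph{Dynamics}
Let $\av{\cdot}$ denote the uniform average over the $D_{ii}$ \emph{ordered} pairs $(j,k)$ with $\{j,k\}\in N_i$.
It is invariant under exchanging $j$ and $k$, and $\av{y_j}=(P\by)_i$.
Hence~\eqref{eq:dynamics} reads $\bx{t+1}=F(\bx{t})$, where
\begin{equation}\label{eq:F}
    F(\by)_i:=\frac{\av{S_{jk}\,y_j}}{\av{S_{jk}}},
    \qquad S_{jk}:=s(\lambda|y_j-y_k|).
\end{equation}
Both $F$ and $P$ commute with the addition of a multiple of the all-ones vector $\one$.

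\paragraph{Initial state}
The vector $\bx{0}$ is \emph{$p$-Rademacher}: its entries are independent, equal to $+1$ with probability $p$ and to $-1$ otherwise.
We put
\[
    \mu:=2p-1,\qquad \bar\mu:=\pi(\bx{0}),\qquad w:=1-2p(1-p)\big(1-s(2\lambda)\big).
\]

\begin{assumption}[Assumptions on the interaction]\label{ass:s}
We have $w\neq0$, and there is $L>0$ such that
\[
    |s(\lambda u)-1|\le Lu \qquad\text{for all } 0\le u\le 1/L.
\]
\end{assumption}

Such an $L$ exists whenever $s(0)=1$ and $s$ is differentiable at $0$, and in particular for the analytic functions of~\cite{CGL23}.
The condition $w\ne0$ is implicit there, because $w$ is the denominator in the formula for the limit.
It holds automatically if $s(2\lambda)\ge0$.

\paragraph{Asymptotic and vector notation}
The function $s$ and the parameters $\lambda,p$ are fixed, while $n\to\infty$.
Implied constants may depend on them and on the constant $C$ in~\eqref{eq:eps}, but not on $\Gamma$, the vertex, or the time.
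``With high probability'' means with probability $1-o(1)$.
Squares, absolute values, and inequalities of vectors are understood entrywise.

\section{Linear interaction}\label{sec:linear}

We use the usual spectral bound in the following form.

\begin{proposition}[Linear dynamics]\label{prop:linear}
Let $\nu<1$ and $T:=4\log n/\log(1/\nu)$.
For all $\by\in\mathbb{R}^n$ and all integers $t\ge T$,
\[
    \|P^{t-1}\by-\pi(\by)\one\|_\infty\le n^{-3/2}\|\by\|_\infty .
\]
\end{proposition}
\begin{proof}
From $0=\operatorname{tr}P\ge1-(n-1)\nu$ we get $\nu\ge1/n$, and so $\nu^{t-1}\le n\nu^{T}=n^{-3}$.
By self-adjointness, the $\ell^2(\pi)$-norm of $P^{t-1}\by-\pi(\by)\one$ is at most $\nu^{t-1}\|\by\|_\infty$.
Since $\pi_i\ge n^{-3}$ for all $i$, passing to the $\ell^\infty$-norm costs a factor of at most $n^{3/2}$.
\end{proof}

\section{Nonlinear three-body interaction}\label{sec:main}

\subsection{Assumptions}

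As in~\cite{CGL23}, the fluctuations left after one update are measured by
\begin{equation}\label{eq:eps}
    \varepsilon:=C\sqrt{\log n}\cdot\max_{i\in V}\Big(\sum_{j}P_{ij}^2\Big)^{1/2},
\end{equation}
where $C\ge2$ is any fixed constant.
The rows of $P$ sum to $1$, so $\varepsilon^2\ge1/n$ by the Cauchy--Schwarz inequality.

\begin{assumption}[Hypergraph, for every $p$]\label{ass:general}
We have $\nu<1$ and $\varepsilon=o(1)$.
\end{assumption}

\begin{assumption}[Hypergraph, for $p=1/2$]\label{ass:extra}
With $\|\pi\|_2:=(\sum_i\pi_i^2)^{1/2}$, we have $\varepsilon^2=o(\|\pi\|_2)$ and $\sum_i\pi_i^3=o(\|\pi\|_2^3)$.
\end{assumption}

\begin{remark}[The original assumptions imply these]
The general assumptions of~\cite{CGL23} are that $\min_i|N_i|/\log n\to\infty$, that $\nu<1$, and that some positive integer $m$ satisfies
\begin{equation}\label{eq:mixing}
    \frac{\nu^m}{1-\nu}\sqrt{\Delta n}\le m\varepsilon=o(1),
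    \qquad\text{where }\Delta:=\frac{\max_iD_{ii}}{\min_iD_{ii}}.
\end{equation}
For $p=1/2$, that paper also requires $\sum_i\pi_i^3=o(\|\pi\|_2^3)$, together with a positive integer $m$ and a number $0<\delta<\varepsilon$ such that $m\varepsilon^2=o(\delta)$ and $\delta=o(\|\pi\|_2)$.
As $m\ge1$, Assumptions~\ref{ass:general} and~\ref{ass:extra} follow.
Thus the next theorem contains~\cite[Theorem~4.11]{CGL23}.
\end{remark}

\subsection{Main result}

\begin{theorem}[Convergence]\label{thm:main}
Let $s$, $\lambda\in\mathbb{R}$, and $p\in[0,1]$ satisfy Assumption~\ref{ass:s}, let $\Gamma$ satisfy Assumption~\ref{ass:general}, and let $\bx{0}$ be $p$-Rademacher.
With high probability, the dynamics~\eqref{eq:dynamics} is defined at all times and, simultaneously for all $t\ge T=4\log n/\log(1/\nu)$,
\begin{equation}\label{eq:additive}
    \Big\|\bx{t}-\frac{\bar\mu}{w}\one\Big\|_\infty=O(|\mu|\varepsilon+\varepsilon^2).
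\end{equation}
If $p=1/2$, suppose also that Assumption~\ref{ass:extra} holds.
Then, for every $p\in[0,1]$, with high probability and uniformly in $t\ge T$ and $i\in V$,
\begin{equation}\label{eq:multiplicative}
    x_i^{(t)}=\bar\mu\left(1+\frac{2p(1-p)(1-s(2\lambda))}{1-2p(1-p)(1-s(2\lambda))}+o(1)\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar\mu_i:=(P\bx{0})_i$, and let $q_i$ be the fraction of pairs in $N_i$ whose two initial states differ.
By Proposition~\ref{prop:concentration}, with high probability
\begin{equation}\label{eq:event}
    |\bar\mu_i-\mu|\le\varepsilon
    \quad\text{and}\quad
    |q_i-2p(1-p)|\le\varepsilon
    \qquad\text{for all } i\in V.
\end{equation}
We work on this event and take $n$ large.

\paragraph{Leading term}
In the first update, an agreeing pair has weight $1$, while a disagreeing pair has weight $s(2\lambda)$ and midpoint $0$.
Therefore~\eqref{eq:dynamics} gives
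\[
    x_i^{(1)}=\frac{\bar\mu_i}{1-q_i(1-s(2\lambda))}.
\]
By~\eqref{eq:event}, the denominator is $w+O(\varepsilon)$, hence bounded away from $0$, and $|\bar\mu_i|\le|\mu|+\varepsilon$.
It follows that
\begin{equation}\label{eq:first}
    x_i^{(1)}=\frac{\bar\mu_i}{w}+O(|\mu|\varepsilon+\varepsilon^2)=\frac{\mu}{w}+O(\varepsilon).
\end{equation}
Since $\sum_i\pi_i\bar\mu_i=\pi(P\bx{0})=\bar\mu$, averaging the first equality yields
\[
    \pi(\bx{1})=\frac{\bar\mu}{w}+O(|\mu|\varepsilon+\varepsilon^2).
\]

\paragraph{Residual terms}
By~\eqref{eq:first}, Proposition~\ref{prop:comparison} applies to $\bx{1}$ with $\rho=\mu/w$ and $\eta=O(\varepsilon)$.
Hence all later updates are defined, and
\[
    \|\bx{t}-P^{t-1}\bx{1}\|_\infty=O(\varepsilon^2)\qquad\text{for all }t\ge1.
\]
Moreover $\|\bx{1}\|_\infty=O(1)$, so Proposition~\ref{prop:linear} gives
\[
    \|P^{t-1}\bx{1}-\pi(\bx{1})\one\|_\infty=O(n^{-3/2})=O(\varepsilon^2)\qquad\text{for all }t\ge T.
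\]
The last three displays prove~\eqref{eq:additive}.

\paragraph{Relative error}
The bracket in~\eqref{eq:multiplicative} equals $1/w+o(1)$, so it remains to show that $|\mu|\varepsilon+\varepsilon^2=o(|\bar\mu|)$ with high probability.

\smallskip\noindent
\underline{Case $p\ne1/2$}.
Averaging~\eqref{eq:event} gives $|\bar\mu-\mu|\le\varepsilon=o(1)$, and $\mu$ is a nonzero constant.

\smallskip\noindent
\underline{Case $p=1/2$}.
Now $\mu=0$, and $\bar\mu$ is the sum of the independent centered variables $\pi_ix_i^{(0)}$.
By Assumption~\ref{ass:extra} and Lyapunov's theorem (Theorem~\ref{thm:lyapunov}), $\bar\mu/\|\pi\|_2$ is asymptotically standard normal.
The same assumption gives $\gamma:=\varepsilon/\|\pi\|_2^{1/2}=o(1)$.
Thus, with high probability, $|\bar\mu|\ge\gamma\|\pi\|_2$, which is the same as $\varepsilon^2\le\gamma|\bar\mu|$.
\end{proof}

\section{On the nonlinear residual}\label{sec:nonlinear}

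The following estimate is deterministic and holds on every hypergraph.

\begin{proposition}[Comparison with the linear dynamics]\label{prop:comparison}
Let $L$ be as in Assumption~\ref{ass:s}, and suppose that $\|\by-\rho\one\|_\infty\le\eta\le1/(8L)$ for some $\rho\in\mathbb{R}$.
Then, for every $t\ge0$, the iterate $F^t(\by)$ is defined and
\[
    \|F^t(\by)-P^t\by\|_\infty\le4L\eta^2.
\]
\end{proposition}
\begin{proof}
After a translation we may take $\rho=0$.
If $\by\in[-\eta,\eta]^n$, the weights in~\eqref{eq:F} satisfy
\[
    |1-S_{jk}|\le L|y_j-y_k|\le 1/4.
\]
They are positive, so each entry of $F(\by)$ is a convex combination of entries of $\by$.
Hence $F$ maps the cube $[-\eta,\eta]^n$ into itself.

We next prove~\eqref{eq:key} for every $\by$ in this cube.
Fix $i$, and write $f:=F(\by)_i$ and $d:=(P\by)_i-f$.
The definition of $F$ says that $\av{S_{jk}(y_j-f)}=0$, so
\[
    d=\av{y_j-f}=\av{(1-S_{jk})(y_j-f)}.
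\]
Using the triangle inequality, and then Cauchy--Schwarz and the symmetry between $j$ and $k$, we get
\[
    |d|\le L\av{(|y_j-f|+|y_k-f|)\,|y_j-f|}
       \le 2L\av{(y_j-f)^2}
       = 2L\big(\av{y_j^2}-f^2\big)-4Lfd.
\]
Since $4L|f|\le1/2$, the last term is at most $|d|/2$ in absolute value.
Thus $|d|\le4L\big(\av{y_j^2}-f^2\big)$, which is the $i$-th entry of~\eqref{eq:key}.

Finally, apply~\eqref{eq:key} to each iterate $\by_r:=F^r(\by)$.
As $P$ is a stochastic matrix,
\begin{align*}
    |P^t\by_0-\by_t|
    &=\Big|\sum_{r=0}^{t-1}P^{t-1-r}\big(P\by_r-\by_{r+1}\big)\Big|
    \le4L\sum_{r=0}^{t-1}P^{t-1-r}\big(P(\by_r^2)-\by_{r+1}^2\big)\\
    &=4L\big(P^t(\by_0^2)-\by_t^2\big)\le4L\eta^2\,\one. \qedhere
\end{align*}
\end{proof}

\begin{remark}[Exact consensus]
If moreover $\nu<1$, then $P^t\by\to\pi(\by)\one$.
Since $4L\eta^2\le\eta/2$, some iterate of $\by$ lies within $3\eta/4$ of a constant vector.
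Repeating the argument shows that the nested intervals $[\min_iF^t(\by)_i,\max_iF^t(\by)_i]$ shrink to a point.
In Theorem~\ref{thm:main}, with high probability the states therefore have a common limit as $t\to\infty$.
\end{remark}

\section{On the random initial state}\label{sec:random}

\subsection{Two classical results}

These are the only probabilistic results that we quote.

\begin{theorem}[Bounded differences inequality~\cite{McD89}]\label{thm:mcdiarmid}
Let $Z$ be a function of $n$ independent random variables, and suppose that changing only the $\ell$-th variable changes $Z$ by at most $c_\ell$.
Then, for every $a>0$,
\[
    \Pr(|Z-\Ex Z|\ge a)\le2\exp\Big(-2a^2\Big/\sum_\ell c_\ell^2\Big).
\]
\end{theorem}

\begin{theorem}[Lyapunov's central limit theorem {\cite[Theorem~27.3]{Bil95}}]\label{thm:lyapunov}
For each $n$, let $X_{n,1},\dots,X_{n,n}$ be independent centered random variables with $0<B_n^2:=\sum_i\Ex X_{n,i}^2<\infty$.
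If $\sum_i\Ex|X_{n,i}|^3=o(B_n^3)$, then $B_n^{-1}\sum_iX_{n,i}$ converges in distribution to a standard normal variable.
\end{theorem}

\subsection{Concentration of the local averages}

\begin{proposition}[Concentration of $\bar\mu_i$ and $q_i$]\label{prop:concentration}
The event~\eqref{eq:event} has probability at least $1-4/n$.
\end{proposition}
\begin{proof}
The quantities
\[
    \bar\mu_i=\av{x_j^{(0)}}
    \qquad\text{and}\qquad
    q_i=\tfrac12\av{|x_j^{(0)}-x_k^{(0)}|}
\]
have expectations $\mu$ and $2p(1-p)$.
Flipping $x_\ell^{(0)}$ changes $\bar\mu_i$ by $2P_{i\ell}$.
It changes $q_i$ by at most the fraction of pairs in $N_i$ that contain $\ell$, which is $W_{i\ell}/|N_i|=2P_{i\ell}$ as well.
By Theorem~\ref{thm:mcdiarmid} and~\eqref{eq:eps}, each of them deviates from its expectation by more than $\varepsilon$ with probability at most
\[
    2\exp\Big(-\frac{\varepsilon^2}{2\sum_\ell P_{i\ell}^2}\Big)\le2n^{-C^2/2}\le2n^{-2}.
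\]
A union bound over these $2n$ quantities completes the proof.
\end{proof}

\begin{remark}
In~\cite{CGL23}, the count $|N_i|q_i$ is treated as a binomial variable.
Its summands are in general dependent, because the pairs in $N_i$ may overlap.
The argument above uses only the independence of the states.
\end{remark}

\section{On a class of slowly mixing hypergraphs}\label{sec:example}

We close by checking that our assumptions on $\Gamma$ are strictly weaker than the original ones.
Place the vertices on a cycle, let $r:=\lfloor n^{3/4}\rfloor$, and take as hyperedges all triples contained in an arc of $r$ consecutive vertices.
The motif graph is connected and contains triangles, so $\nu<1$.
Its degrees are equal and of order $r^2$, while $W_{ij}$ is $O(r)$ and vanishes when $i$ and $j$ are at distance $r$ or more.
Consequently,
\[
    \varepsilon^2=\Theta(n^{-3/4}\log n),\qquad \|\pi\|_2=n^{-1/2},\qquad \sum_i\pi_i^3=n^{-2},
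\]
and both Assumption~\ref{ass:general} and Assumption~\ref{ass:extra} hold.

On the other hand, the first nonconstant Fourier mode of the circulant matrix $P$ has eigenvalue $1-O(r^2/n^2)$, so $1-\nu=O(n^{-1/2})$.
If $m\varepsilon=o(1)$, then $m=o(n^{3/8})$ and hence $\nu^m\to1$.
No choice of $m$ therefore satisfies~\eqref{eq:mixing}.

\begin{thebibliography}{NML20}

\bibitem[Bil95]{Bil95}
Patrick Billingsley.
\newblock {\em Probability and Measure}.
\newblock Wiley, 3rd edition, 1995.

\bibitem[CGL23]{CGL23}
Emilio Cruciani, Emanuela~L. Giacomelli, and Jinyeop Lee.
\newblock On the convergence of nonlinear averaging dynamics with three-body interactions on hypergraphs.
\newblock arXiv:2304.07203, 2023.

\bibitem[DeG74]{DeG74}
Morris~H. DeGroot.
\newblock Reaching a consensus.
\newblock {\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem[Kob00]{Kob00}
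Magdalena Kobylanski.
\newblock Backward stochastic differential equations and partial differential equations with quadratic growth.
\newblock {\em The Annals of Probability}, 28(2):558--602, 2000.

\bibitem[McD89]{McD89}
Colin McDiarmid.
\newblock On the method of bounded differences.
\newblock In {\em Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem[NML20]{NML20}
Leonie Neuh\"auser, Andrew Mellor, and Renaud Lambiotte.
\newblock Multibody interactions and nonlinear consensus dynamics on networked systems.
\newblock {\em Phys. Rev. E}, 101:032310, 2020.

\bibitem[SNL21]{SNL21}
Rohit Sahasrabuddhe, Leonie Neuh\"auser, and Renaud Lambiotte.
\newblock Modelling non-linear consensus dynamics on hypergraphs.
\newblock {\em Journal of Physics: Complexity}, 2(2):025006, 2021.

\bibitem[Tev08]{Tev08}
Revaz Tevzadze.
\newblock Solvability of backward stochastic differential equations with quadratic growth.
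\newblock {\em Stochastic Processes and their Applications}, 118(3):503--515, 2008.
\newblock arXiv:math/0703484.

\bibitem[Vaz26]{Vaz26}
Federico Vazquez.
\newblock Higher-order social dynamics: From group interactions to collective phenomena.
\newblock arXiv:2612.12069, 2026.

\end{thebibliography}

\end{document}
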